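# A necessary and sufficient condition for the noncentral limit theorem for L-statistics of linear long-memory sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear long-memory sequences with positive, regularly varying coefficients and arbitrary i.i.d. innovations with zero mean and finite positive variance. Our L-statistics are weighted by a probability measure that has a bounded or monotone density near each end of the unit interval. We give an explicit integral test that is necessary and sufficient for such a statistic to obey the same limit theorem as the sample mean. The same integral characterizes all slower rates of convergence that are regularly varying with positive index. The test involves the cluster of exceedances created by the largest innovation, and an example shows that this term cannot be omitted. Under an envelope condition, sufficiency extends to law-invariant convex risk measures, without any differentiability. For regularly varying upper tails and distortions we also identify the limit at and beyond the threshold, which involves a functional of a Poisson process.

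*Keywords:* Linear long-memory sequence; L-statistic; Noncentral limit theorem; Integral test; Distortion risk measure; Convex risk measure; Association

## 1. Introduction

Under long memory, many statistics have to first order the same error as the sample mean. This goes back to [8] for the empirical process and to [1] for M-estimators. For linear sequences see [11,24], and [25] for quantiles and trimmed means. Statistics that depend on the extreme observations, such as the plug-in estimators of coherent distortion risk measures, are harder to treat. Using the delta method of [3], Beutner, Wu and Zähle [2] proved a noncentral limit theorem (NCLT) for L-statistics with a bounded weight function. They assumed smooth innovations with more than four moments.

Related work covers higher-order weighted expansions [4], the weighted sequential empirical process under Gaussian subordination [6], differentiability of general risk functionals [15], and sums over extreme observations [16,21]. These results give sufficient conditions under regularity assumptions. For independent data, Mason and Shorack [18] characterized the asymptotic normality of L-statistics. We know of no counterpart under long memory.

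Theorem 2.2 provides one. It assumes positive coefficients, innovations with zero mean and finite variance, and nonnegative weights that are bounded or monotone near 0 and near 1. The innovations may be discrete and their tails may be arbitrarily irregular. The theorem says that the NCLT of [2] holds if and only if an explicit integral tends to zero faster than the error of the sample mean.

For example, let the coefficients decay like $s^{-\beta}$, and let a coherent distortion give mass $u^\kappa$ to the top $u$-fraction of the sample. Then the NCLT holds

- for every innovation law if $\kappa>\beta$;
- if and only if the upper tail of the innovations is $o(x^{-1/(\kappa-\beta+1/2)})$, if $\beta-\frac12<\kappa<\beta$;
- for no innovation law if $\kappa<\beta-\frac12$.

At $\kappa=\beta$ it can fail even though an independent sample from the same marginal law has a negligible error (Example 3.2). Theorem 2.4 extends sufficiency to convex risk measures under an envelope condition. Theorem 3.4 gives the limit that replaces the normal one under regular variation.

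Two ideas carry the proofs. For sufficiency we use translation equivariance instead of a delta method, and compare the empirical distribution with a randomly shifted true distribution. This requires a bound for the empirical tail that remains accurate up to the sample maximum (Theorem 2.1). Its proof shows that the remote past creates long clusters of exceedances essentially only through a single large innovation. Every other configuration can be exchanged for a much more probable one. That single innovations can dominate nonlinear functionals was shown in [22]. For necessity we use association to rule out cancellation between parts of the statistic, and then measure the effect of planting one large innovation in the sample.

## 2. An integral test for the NCLT

Throughout, let
$$X_t:=\sum_{s=0}^\infty a_s\varepsilon_{t-s},\tag{1}$$
where

(a) $a_0=1$ and $a_s=s^{-\beta}\ell(s)$ for $s\ge1$, with $\beta\in(\frac12,1)$ and $\ell$ positive and slowly varying;

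(b) the $\varepsilon_t$ are i.i.d. with distribution function (DF) $G$, zero mean and finite positive variance.

Let $F$ be the DF of $X_0$. Let $\hat F_n$ and $\bar X_n$ be the empirical DF and the mean of $X_1,\dots,X_n$. We write $\bar F=1-F$, $\bar F_n=1-\hat F_n$ and $\bar G=1-G$, and $H^\leftarrow$ for the left-continuous inverse of a DF $H$. By Lemma C.2, $F$ has a smooth positive density $f$.

With $r_n:=n^{\beta-1/2}/\ell(n)$ and $Z$ standard normal, the central limit theorem for linear sequences [13, Theorem 18.6.5] gives
$$r_n\bar X_n\xrightarrow{\rm d}c_\beta Z,\qquad c_\beta^2:=\frac{\mathbb E[\varepsilon_0^2]\int_0^\infty(x+x^2)^{-\beta}dx}{(1-\beta)(3-2\beta)}.\tag{2}$$

Our results involve the quantities
$$N(y):=1+\#\{s\ge0:a_sy>1\},\qquad b_n:=G^\leftarrow(1-1/n),\qquad x_n:=F^\leftarrow(1-1/n).$$
Here $b_n$ is the typical size of the largest of $n$ innovations, and $N(b_n/x)$ measures how long such an innovation keeps the sequence above the level $x$.

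*Sums over $k$ always run through $k=2,4,8,\dots$* An integral whose upper limit lies below its lower limit is zero. The letters $C,c$ denote positive constants that do not depend on $n$ or $x$. We use Potter's bounds and Karamata's theorem [5] freely.

**Theorem 2.1.** *Let $\gamma\in(0,1)$ and $\beta-\frac12<\theta<1-\frac1{2\beta}$. For all $n\ge2$ and $x\ge1$,*
$$\mathbb E|\hat F_n(x)-F(x)|\le C\Big\{\frac{\bar F(x)^{1-\gamma}}{r_n}+\frac{\bar F(x)^{1-\theta}}{n^\theta}+\sum_{k:\,b_k>x}\Big(1\wedge\frac kn\Big)^{\theta}\,\frac{N(b_k/x)}k\Big\}.\tag{3}$$

The proof is in Appendix A. The three terms come from the common shift of the sample, from short clusters of exceedances, and from single large innovations.

Now let $K$ be the DF of a probability measure on $(0,1)$, and put
$$\mathcal L(H)=\mathcal L_K(H):=\int_0^1H^\leftarrow(u)\,dK(u),\qquad g(u):=1-K(1-u).$$
Whenever both functionals are finite,
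$$\mathcal L(H_1)-\mathcal L(H_2)=\int\{g(1-H_1(x))-g(1-H_2(x))\}\,dx.\tag{4}$$

We call $K$ *admissible* if, for some $u_0\in(0,\frac12)$, the measure $dK$ has a bounded or monotone density on each of $(0,u_0]$ and $[1-u_0,1)$. It may be arbitrary in between. Every convex $K$ is admissible, and the convex $K$ are those that define coherent distortion risk measures.

Define
$$\Delta_n^+:=\int_1^\infty g(\bar F(x))\,\min\Big\{1,\frac{N(b_n/x)}{n\bar F(x)}\Big\}\,dx.\tag{5}$$
The quotient compares the cluster size with the expected number of exceedances. Let $\Delta_n^-$ be the same integral for the lower tail, that is, with $K$, $F(-x)$ and the $(1-1/n)$-quantile of $-\varepsilon_0$ in place of $g$, $\bar F(x)$ and $b_n$. Set $\Delta_n:=\Delta_n^++\Delta_n^-$. This number is finite exactly when $\int|F^\leftarrow|\,dK<\infty$.

**Theorem 2.2.** *Assume* (a) *and* (b). *Let $K$ be admissible with $\int|F^\leftarrow|\,dK<\infty$. The following are equivalent.*

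(i) $r_n(\mathcal L(\hat F_n)-\mathcal L(F))\xrightarrow{\rm d}c_\beta Z$.

(ii) $r_n(\mathcal L(\hat F_n)-m_n)\xrightarrow{\rm d}c_\beta Z$ *for some constants $m_n$.*

(iii) $\mathcal L(\hat F_n)-\mathcal L(F)=\bar X_n+o_{\mathbb P}(1/r_n)$.

(iv) $r_n\Delta_n\to0$.

*Moreover, let $\varrho_n=O(r_n)$ be regularly varying with positive index. Then $\varrho_n(\mathcal L(\hat F_n)-m_n)$ is tight for some constants $m_n$ if and only if $\varrho_n\Delta_n$ is bounded. In that case one can take $m_n=\mathcal L(F)$.*

**Remark 2.3.** Statement (i) is the NCLT (9) of [2]. The factor $\int K'(F)f$ appearing there equals 1, and $c_\beta$ plays the role of $c_{1,\beta}$, whose quotient is printed inverted there. For bounded $K'$, condition (iv) is automatic by Lemma B.1. So for positive coefficients that NCLT needs neither smoothness nor more than two moments. Theorem 2.2 makes no claim about normal limits whose variance differs from $c_\beta^2$. □

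Sufficiency holds uniformly in $K$, and therefore passes to functionals that need not be differentiable.

**Theorem 2.4.** *Assume* (a) *and* (b), *and let $K_0$ be convex and satisfy* (iv). *Then*
$$\sup_{K\text{ convex},\ K\ge K_0}|\mathcal L_K(\hat F_n)-\mathcal L_K(F)-\bar X_n|=o_{\mathbb P}(1/r_n).$$
*Hence $\rho(\hat F_n)-\rho(F)=\bar X_n+o_{\mathbb P}(1/r_n)$ for every functional*
$$\rho(H)=\sup_{K\in\mathcal K}\{\mathcal L_K(H)-\pi(K)\},\tag{6}$$
*where $\mathcal K$ is a nonempty family of convex $K\ge K_0$ and $\pi:\mathcal K\to\mathbb R$ is bounded below.*

Theorems 2.2 and 2.4 are proved in Appendix B.

It will be convenient to split (5). Put $h(x):=g(\bar F(x))/\bar F(x)$, which is nondecreasing when $g$ is concave. Lemma C.3 gives $\bar F(x)\ge cN(b_n/x)/n$ for $1\le x<b_n$, and $N(b_n/x)$ is bounded for $x\ge b_n$. Hence
$$\Delta_n^+\asymp\Delta_n'+\Delta_n'',\qquad \Delta_n':=\int_1^\infty h\min\{\bar F,1/n\}\,dx,\qquad\Delta_n'':=\frac1n\int_1^{b_n}h(x)N(b_n/x)\,dx.\tag{7}$$
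Let $d_n:=\int_{x_n}^\infty g(\bar F)\,dx$. Using the same lower bound on $\bar F$, and splitting at the points $x_k$, we get for large $n$
$$\frac1n\int_1^{b_n}h\,dx\le C\Delta_n',\qquad d_n\le\Delta_n'\le d_n+\frac Cn\Big(1+\sum_{k\le n}kd_k\Big).\tag{8}$$

## 3. Examples

### 3.1. Regularly varying distortions

**Corollary 3.1.** *Let $K$ be convex and let $g$ be regularly varying at zero with index $\kappa$. Then condition* (iv)

1. *always holds if $\kappa>\beta$;*
2. *is equivalent to $r_ng(1/n)b_n\to0$ if $\beta-\frac12<\kappa<\beta$;*
3. *is equivalent to $r_ng(1/n)(x_{2n}-x_n)\to0$ if $\kappa=\beta-\frac12$;*
4. *never holds if $\kappa<\beta-\frac12$.*

Part 1 includes the Average Value at Risk and the Wang transform. The proportional hazard transforms $g(u)=u^\kappa$ run through all four cases.

**Proof.** Lemma B.1 gives part 1, and it gives $r_n\Delta_n^-\to0$ in all cases.

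Let $\kappa<\beta$. By Lemma C.3(b), $h(x)\le C(x/y)^\nu h(y)$ for $1\le x\le y$ and any $\nu<(1-\kappa)/\beta$. Since $\kappa/\beta<1$, inequality (A.1) yields
$$\int_1^{b/2}h(x)N(b/x)\,dx\le Cb\,h(b/2)\le C\int_{b/2}^bh\,dx\qquad(b\ge2).$$
Thus $\Delta_n''\le C\Delta_n'$ by (8). Again by (8), condition (iv) is equivalent to $r_nd_n\to0$. By dyadic summation this is equivalent to
$$x_{2n}-x_n=o(v_n),\qquad v_n:=1/(r_ng(1/n)).$$
This proves part 3. In case 4 it would force $(x_n)$ to be bounded, which is impossible.

In case 2, $v_n$ has index in $(0,\frac12)$. The condition therefore says $x_n=o(v_n)$, that is, $n\bar F(\delta v_n)\to0$ for every $\delta>0$. It implies $b_n=o(v_n)$, because $\bar G\le C\bar F$ by Lemma C.1.

Conversely, let $b_n=o(v_n)$. The function $J$ of Lemma C.3 satisfies
$$J(x)\le\sum_k\frac2k\,(N(b_k/x)-1).$$
For $x=\delta v_n$, only indices $k$ with $k/n\to\infty$ contribute. For these, (A.1) gives $N(b_k/x)\le C(k/n)^{1-\theta}$. Hence $nJ(\delta v_n)\to0$ for every $\delta>0$, and Lemma C.3(c) with large $j$ gives $n\bar F(\delta v_n)\to0$. □

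At the remaining index $\kappa=\beta$, clusters of all lengths contribute equally.

**Example 3.2** (*The cluster term is needed*). Let $\ell\equiv1$ and $g(u)=u^\beta$. Since $\bar F(x)=o(x^{-2})$, we always have
$$\Delta_n'\le\int_1^\infty\min\{\bar F,1/n\}^\beta dx=o(1/r_n).$$
For an *independent* sample from $F$ we have $\mathbb E|\bar F_n-\bar F|\le\min\{2\bar F,2F,(F\bar F/n)^{1/2}\}$. By (4) and (B.1), the error of the L-statistic is then $o_{\mathbb P}(1/r_n)$.

Now put $w_i:=2^{4^i}$. Let $G$ give mass $(iw_i)^{-2}$ to each of the points $\pm w_i$, $i\ge1$, and its remaining mass to 0. For $n=(iw_i)^2$ we have $b_n=w_i$. Lemma C.3(a), and Lemma C.3(c) with $j=3$, give for large $i$
$$\bar F(x)\asymp\frac{(w_i/x)^{1/\beta}}n\asymp\frac{N(b_n/x)}n\qquad(\sqrt{w_i}\le x<w_i).$$
Therefore $r_n\Delta_n\ge cn^{-1/2}w_i\log w_i=c(\log w_i)/i\to\infty$. For the sequence (1), no centering makes $r_n\mathcal L(\hat F_n)$ tight. □

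### 3.2. Convex risk measures

A convex risk measure is a convex, nondecreasing functional of a loss $Y$ with $\rho(Y+m)=\rho(Y)+m$. If it is real-valued on $L^q(0,1)$, $1\le q<\infty$, then it is norm continuous and has a dual representation over probability densities [14]. If it is also law-invariant, rearranging these densities as in [17] gives (6) for some family $\mathcal K$ of convex DFs.

**Corollary 3.3.** *Let $\rho$ be a real-valued, law-invariant convex risk measure on $L^q(0,1)$, and let $\mathbb E|\varepsilon_0|^q<\infty$. Suppose that $q<1/\beta$, or that $1/\beta<q<1/(\beta-\frac12)$ and $r_nb_n=o(n^{1/q})$. Then*
$$\rho(\hat F_n)-\rho(F)=\bar X_n+o_{\mathbb P}(1/r_n).$$

In particular, (a) and (b) alone give the NCLT for every such risk measure on $L^1$.

**Proof.** Choose $M$ and $\delta$ such that $|\rho|\le M$ on the closed ball of radius $2\delta$ around $F^\leftarrow$. Let $\|H^\leftarrow-F^\leftarrow\|_q\le\delta$, and let $K$ attain the supremum in (6) to within 1. Adding $\delta u^{-1/q}$ to $H^\leftarrow$ on $(1-u,1)$ shows that $\delta u^{-1/q}g(u)\le2M+1$.

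For such $H$ we may therefore restrict $\mathcal K$ to those $K$ with $g(u)\le1\wedge Cu^{1/q}$. This envelope satisfies (iv) by Corollary 3.1. By the ergodic theorem, $\|\hat F_n^\leftarrow-F^\leftarrow\|_q\to0$ almost surely, so Theorem 2.4 applies. □

### 3.3. At and beyond the threshold

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, independent of $Z$. The cluster process in the next theorem is the one found by Davis and Resnick [7] under short memory.

**Theorem 3.4.** *Let $\bar G$ be regularly varying with index $-\alpha<-2$. Let $K$ be convex, and let $g$ be regularly varying at zero with index $\kappa>1/\alpha$. Put $e_n:=b_ng(1/n)$, and suppose that $r_ne_n\to\chi\in(0,\infty]$. Then*
$$\frac{\mathcal L(\hat F_n)-\mathcal L(F)}{e_n}\xrightarrow{\rm d}\frac{c_\beta}\chi Z+\int_0^\infty\{\Pi(y)^\kappa-(\mathbb E\Pi(y))^\kappa\}\,dy,$$
*where $\Pi(y):=\#\{(i,s):a_s\Gamma_i^{-1/\alpha}>y\}$.*

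**Proof.** The assumptions imply $\kappa-1/\alpha\le\beta-\frac12<\theta$. We take $\gamma<\kappa-1/\alpha$.

*Step I.* Let $S:=\sum_s1_{\{a_s\varepsilon_{-s}>x\}}$. Since $\bar G(x/a_s)\le Ca_s^2\bar G(x)$ for large $x$, we have $J(x)=\mathbb ES\sim\bar G(x)\sum_sa_s^\alpha$. Also $\mathbb E[S(S-1)]\le J(x)^2$. For $\delta\in(0,1)$ and an integer $j>\alpha/2$, Chebyshev's inequality and (C.1) give
$$\mathbb E[S;X_0\le x]\le J(x)-J((1+\delta)x)+CJ(x)(\delta x)^{-2},$$
$$\mathbb P[X_0>x,S=0]\le J((1-\delta)x)-J(x)+CJ(x/(2j))(\delta x)^{-2}+Cx^{-2j}.$$
Thus $\mathbb E|1_{\{X_0>x\}}-S|=o(\bar G(x))$. For every $y>0$ it follows that $n\bar F(yb_n)\to\mathbb E\Pi(y)$ and
$$\mathbb E|n\bar F_n(yb_n)-\Pi_n(y)|\to0,\qquad\Pi_n(y):=\#\{(t,s):1\le t\le n,\ a_s\varepsilon_t>yb_n\}.$$
Here the boundary terms have expectation at most $C\sum_s(1\wedge s/n)a_s^2\to0$.

*Step II.* Both counts are monotone in $y$, and $g(i/n)/g(1/n)\to i^\kappa$ for each $i$. So the part of (4) over $[\delta b_n,b_n/\delta]$, divided by $e_n$, equals
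$$\int_\delta^{1/\delta}\{\Pi_n(y)^\kappa-(\mathbb E\Pi(y))^\kappa\}\,dy+o_{\mathbb P}(1).$$
The integral is a continuous function of those points $\varepsilon_t/b_n$, $1\le t\le n$, that exceed $\delta':=\delta/\max_sa_s$. These converge in distribution to the points $\Gamma_i^{-1/\alpha}>\delta'$.

Replace these $O_{\mathbb P}(1)$ innovations by independent draws from $G$ conditioned on $(-\infty,\delta'b_n]$. The resulting sequence is independent of the points, and $r_n\bar X_n$ changes by $O_{\mathbb P}(b_n/\sqrt n)=o_{\mathbb P}(1)$. Hence the integral and $r_n\bar X_n$ converge jointly to independent limits.

*Step III.* For $1\le x<b_k$ we have $b_k/x\le C(k\bar F(x))^{1/2}$. By (A.1) with $1/\beta<\nu<2(1-\theta)$, the sum in (3) is at most $C\bar F(x)^{1-\theta}n^{-\theta}$. Let $R\ge1$. By (B.1) and Karamata's theorem, the parts of (4) over $[R,\delta b_n]$ and $[b_n/\delta,\infty)$ have, for large $n$, total $L^1$-norm at most
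$$\frac C{r_n}\int_R^\infty g(\bar F)\bar F^{-\gamma}dx+Ce_n\big(\delta^{1-\alpha\kappa+\alpha\theta}+\delta^{\alpha\kappa-1}\big).$$
The integral is finite and both exponents are positive. By Fatou's lemma,
$$\mathbb E|\Pi-\mathbb E\Pi|\le C\min\{\mathbb E\Pi,(\mathbb E\Pi)^{1-\theta}\},$$
so the limiting integral converges absolutely almost surely.

Finally, the proof of Lemma B.2 shows that the part over $(-\infty,R]$ equals $\bar X_n$, up to an error whose $r_n$-multiple tends to zero in probability as first $n\to\infty$ and then $R\to\infty$. That part of the proof does not use the test. Letting $n\to\infty$, and then $R\to\infty$ and $\delta\to0$, gives the claim. □

## Appendix A. Proof of Theorem 2.1

We begin with notation for all three appendices. Put $p:=1/(1-\theta)$, so that $1<p<2\beta$. Let $\eta_s:=\varepsilon_{-s}$, $X:=X_0$, and
$$U_m:=\sum_{s<m}a_s\eta_s,\qquad V_m:=\sum_{s\ge m}a_s\eta_s,\qquad\mathcal G_m:=\sigma(\eta_s:s\ge m).$$
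Both $\operatorname{Var}V_m$ and $a_m$ are at most $Cr_m^{-2}$. A *subsum* is a variable of the form $\sum_{s\in S}a_s\eta_s$. Sums over $m$ run through $m=1,2,4,\dots$

The function $N$ is regularly varying with index $1/\beta$. Hence, for every $\nu>1/\beta$ and in particular for $\nu=2/p$,
$$N(\lambda y)\le C\lambda^\nu N(y)\quad(\lambda\ge1),\qquad\quad a_sy>1\ \Rightarrow\ s\le CN(y).\tag{A.1}$$

Now fix $x\ge1$, and put $\tau:=\bar F(x)$ and $N_k:=N(b_k/x)$.

*Step I (single large innovations).* We say that there is a *shock* at lag $s$ if $a_s\eta_s>1$ and $\eta_s>x$. Its *class* is the smallest $k\in\{2,4,\dots\}$ with $\eta_s\le b_k$. An innovation has class $k$ with probability at most $2/k$.

Let $B_{k,m}$ be the event that a shock of class $k$ occurs at some lag $s\ge m$. It is empty unless $b_k>x$. If $\eta_s$ has class $k$, then $X>x$ requires $a_sb_k>x/2$ or $X-a_s\eta_s>x/2$. By independence and Chebyshev's inequality,
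$$\mathbb P[X>x,B_{k,m}]\le\frac Ck\Big(\#\{s\ge m:a_sb_k>x/2\}+x^{-2}\,\#\{s\ge m:a_sb_k>1\}\Big).$$
By (A.1), $\#\{s\ge m:a_sy>1\}\le N(y)1_{\{m\le CN(y)\}}$ and $N(2b_k/x)+x^{-2/p}N(b_k)\le CN_k$. Since $\theta+1/p=1$, we obtain
$$\mathbb P[X>x,B_{k,0}]\le\frac{CN_k}k,\qquad\sum_mm^\theta\,\mathbb P[X>x,B_{k,m}]^{1/p}\le\frac{CN_k}{k^{1/p}}.\tag{A.2}$$

Let $\xi_0$ be the indicator of the event that $X>x$ and there is no shock of class $k>n$. Let $\xi_t$ be its time shifts. By (A.2), replacing $1_{\{X_t>x\}}$ by $\xi_t$ changes the left-hand side of (3) by at most $C\sum_{k>n,\,b_k>x}N_k/k$.

*Step II (conditioning on the past).* We estimate $\psi_m:=\|\mathbb E[\xi_0|\mathcal G_m]-\mathbb E\xi_0\|_p$. Fix an integer $j$ with $j(2\beta-1)>4$, and put $D:=2j+1$. Let $B'$ and $B''$ be the events that a shock of class $k>n$ occurs at a lag $s<m$ and at a lag $s\ge m$, respectively. Put
$$P(v):=\mathbb P[U_m>x-v],\qquad\tilde P(v):=\mathbb P[U_m>x-v,\ (B')^c].$$
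Then $\mathbb E[\xi_0|\mathcal G_m]=\tilde P(V_m)1_{(B'')^c}$, so $\psi_m\le2\|\tilde P(V_m)1_{(B'')^c}-\tilde P(0)\|_p$.

For $v\le D$, Lemmas C.1 and C.2(b),(c) give
$$|\tilde P(v)-\tilde P(0)|\le|P(v)-P(0)|\le C(|v|+a_m)\tau^{1-\gamma}.$$
Moreover $\tilde P(0)\le C\tau$, and $\mathbb P[B''\cup\{V_m>D\}]\le Cr_m^{-2}$ by Chebyshev's inequality.

Let $E_m$ be the event that $V_m>D$ and there is no shock at any lag $s\ge m$. Using $P^p\le P$ on the events $B_{k,m}$, we get
$$\psi_m\le\frac{C\tau^{1-\gamma}}{r_m}+2\sum_{k\le n}\mathbb P[X>x,B_{k,m}]^{1/p}+2\,\mathbb E[P(V_m)^p;E_m]^{1/p}.\tag{A.3}$$

*Step III (no shock).* We claim that there is an $m_0$, not depending on $x$ or $n$, such that
$$\mathbb P[E_m,\ P(V_m)>m^{-p}]\le C\tau/m\qquad(m\ge m_0).\tag{A.4}$$
Let $y:=\sup\{y':\mathbb P[U_m>y']>m^{-p}\}$. Then $y\le Cm^{p/2}$, and $V_m\ge x-y$ on the event in (A.4). We split this event according to the largest term of $V_m$.

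Suppose first that all terms are at most 1. With $z:=\max\{x-y-1,D\}-2j\ge0$ we have $V_m>z+2j$. By (C.1), this case has probability at most
$$Cr_m^{-2j}\,\mathbb P[V_m>z]\le Cm^{-4}\,\mathbb P[V_m>z].$$
Since $\mathbb P[U_m>y-1]\ge m^{-2}$, Lemma C.2(c) gives $\mathbb P[U_m>y+D]\ge m^{-3}$. As $z+y+D\ge x$, independence yields $\tau\ge m^{-3}\mathbb P[V_m>z]$. So the first case has probability at most $C\tau/m$.

Suppose next that the largest term exceeds 1 and occurs at lag $s\ge m$. Since there is no shock, $w:=\eta_s$ lies in $(1/a_s,x]$. Because $p/2<\beta$, for large $m$ we have $a_s\le\frac14$, $y<w/4$ and $\operatorname{Var}V_m\le\frac12$. Thus $V':=V_m-a_s\eta_s$ exceeds $x-w/2$, while all its terms are at most $a_sw$.

Condition on $\eta_s=w$, and apply (C.1) with $z=x-w$, $\delta=a_sw>1$ and $j_s:=\lfloor1/(4a_s)\rfloor$. The conditional probability is at most $C2^{-j_s}\mathbb P[V'>x-w]$. Integration over $w$ now moves the large innovation to lag 0:
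$$\int\mathbb P[V'>x-w]\,dG(w)=\mathbb P[a_0\eta_0+V'>x]\le C\tau,$$
by Lemma C.1. Since $\sum_{s\ge m}2^{-j_s}\le C/m$, this proves (A.4).

*Step IV.* As $\mathbb E[P(V_m)]=\tau$, inequality (A.4) gives
$$\mathbb E[P(V_m)^p;E_m]\le C\tau\,(m^{-p(p-1)}+m^{-1}).$$
Both $p-1$ and $1/p$ exceed $\theta$. For $m<m_0$ we use $\psi_m\le2\tau^{1/p}$. Then (A.2) and (A.3) yield
$$\psi_0+\sum_{m\le n}m^\theta\psi_m\le C\Big(\frac{n^\theta\tau^{1-\gamma}}{r_n}+\tau^{1-\theta}+\sum_{k\le n,\,b_k>x}k^{\theta-1}N_k\Big).$$
Together with (C.2) and Step I, this proves (3). □

## Appendix B. Proofs of Theorems 2.2 and 2.4

Let $\varrho_n=O(r_n)$ be regularly varying with positive index. We prove the two implications
$$\Delta_n=o(1/\varrho_n)\ \Rightarrow\ \mathcal L(\hat F_n)-\bar X_n-\mathcal L(F)=o_{\mathbb P}(1/\varrho_n),$$
$$\mathcal L(\hat F_n)-\bar X_n-m_n=o_{\mathbb P}(1/\varrho_n)\ \Rightarrow\ \Delta_n=o(1/\varrho_n).$$
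Both proofs remain valid with $O$ in place of $o$. Since $\bar X_n=O_{\mathbb P}(1/\varrho_n)$, this gives the last assertion of Theorem 2.2.

### B.1. Sufficiency

**Lemma B.1.** *If $g(u)\le Cu^\kappa$ for some $\kappa\in(\beta,1]$, then $r_n\Delta_n^+\to0$.*

**Proof.** Choose $\theta$ so close to $1-1/(2\beta)$ that $\theta\kappa>\beta-\frac12$. The integrand in (5) is at most $C\min\{\bar F(x),N(b_n/x)/n\}^\kappa$. For $x\le\sqrt n$, the bound $b_n\le C\sqrt n$ and (A.1) give $N(b_n/x)/n\le Cn^{-\theta}x^{-2/p}$. For $x>\sqrt n$ we use $\bar F(x)\le Cx^{-2}$. Since $2\kappa/p>1$, it follows that $\Delta_n^+\le C(n^{-\theta\kappa}+n^{1/2-\kappa})$. □

**Lemma B.2.** *Let $g_0$ be concave and nondecreasing with $g_0(0+)=0$, and suppose that* (5), *formed with $g_0$, is $o(1/\varrho_n)$. Then, uniformly over all nondecreasing $g$ with $g(0)=0$ and*
$$|g(u)-g(v)|\le|u-v|\,g_0(v)/v\qquad(0\le u\le1,\ 0<v\le1),\tag{B.1}$$
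*we have*
$$\int\{g(\bar F_n(x))-g(\bar F(x-\bar X_n))\}\,dx=o_{\mathbb P}(1/\varrho_n).$$

Note that (B.1) holds for every concave nondecreasing $g\le g_0$ with $g(0)=0$.

**Proof.** Form $h$ and $\Delta_k^+$ with $g_0$. Take $\gamma$ smaller than the index of $\varrho_n$.

Where $\bar F(x)<1/n$, we use $\mathbb E|\bar F_n-\bar F|\le2\bar F$ and pick a dyadic $k\in[n,2n]$. Elsewhere we use (3) and pick a dyadic $k\in[1/\bar F(x),2/\bar F(x)]$. In both cases $\bar F\le2\min\{\bar F,1/k\}$. By (7), for $R\ge1$,
$$\int_R^\infty h\,\mathbb E|\hat F_n-F|\,dx\le C\sum_k\Big(1\wedge\frac kn\Big)^\theta\Delta_k^++\frac C{r_n}\sum_{k\ge1/\bar F(R)}k^\gamma\Delta_k^+.\tag{B.2}$$
The first sum is $o(1/\varrho_n)$, because the index of $\varrho_n$ lies in $(0,\theta)$. The second sum tends to zero as $R\to\infty$.

Now let $|\bar X_n|\le1$ and let $R$ be large. We split the integral in the lemma into three parts.

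- The part over $[-R,R]$ is at most $C_R\int_{-R}^R|\hat F_n(x)-F(x-\bar X_n)|\,dx$ in absolute value. By (C.3) this is $O_{\mathbb P}(n^{-\theta}+r_n^{-2})=o_{\mathbb P}(1/r_n)$.
- The part over $[R,\infty)$ is bounded by $\int_R^\infty h|\hat F_n-F|\,dx+|\bar X_n|\,g_0(\bar F(R-1))$.
- The part over $(-\infty,-R]$ is bounded by $C\int_{-\infty}^{-R}|\hat F_n-F|\,dx+C|\bar X_n|F(1-R)$.

For the last integral, apply (B.2) and Lemma B.1 to $(-X_t)$ with $g_0(u)=u$. Letting $n\to\infty$ and then $R\to\infty$ proves the lemma. □

**Lemma B.3.** *For every DF $K$ and every $u_0>0$,*
$$r_n\int_{[u_0,1-u_0]}|\hat F_n^\leftarrow-F^\leftarrow-\bar X_n|\,dK\to0\quad\text{in probability}.$$

**Proof.** We follow the argument of [10]. Put $W_n(u):=r_n(\hat F_n^\leftarrow(u)-F^\leftarrow(u))$. Then $W_n(u)\le y$ if and only if $\hat F_n(F^\leftarrow(u)+y/r_n)\ge u$. By (C.3),
$$r_n\{\hat F_n(F^\leftarrow(u)+y/r_n)-u\}=f(F^\leftarrow(u))(y-r_n\bar X_n)+o_{\mathbb P}(1).$$
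Applying this on finite grids of values of $y$ gives $W_n(u)-r_n\bar X_n\to0$ in probability for each $u$.

Next, $f$ is bounded below on compact sets, and $\|\hat F_n(x)-F(x)\|_p\le C/r_n$ by (C.3). Hence $\mathbb P[|W_n(u)|>y]\le Cy^{-p}$ for $0<y\le r_n$, uniformly in $u\in[u_0,1-u_0]$. By the ergodic theorem, the event that $|W_n|\le r_n$ on this whole interval has probability tending to one. Restricted to this event, the variables $W_n(u)-r_n\bar X_n$ are uniformly integrable in $n$ and $u$. Fubini's theorem and dominated convergence finish the proof. □

Theorem 2.4 follows from Lemma B.2, formula (4) and the identity $\mathcal L_K(F(\cdot-m))=\mathcal L_K(F)+m$.

For admissible $K$, split $dK$ into its restrictions to $(0,u_0)$, $[u_0,1-u_0]$ and $(1-u_0,1)$. Lemma B.3 treats the middle piece. The upper piece corresponds to $g(\cdot\wedge u_0)$, which is concave or Lipschitz. If it is concave, Lemma B.2 applies with this function as $g_0$. If it is Lipschitz, Lemma B.2 applies with $g_0(u)=Cu$, by Lemma B.1. The lower piece is symmetric. This proves the first implication. With (2) we obtain (iv)⇒(iii)⇒(i)⇒(ii).

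### B.2. Necessity

Since $a_s\ge0$, the vector $(X_1,\dots,X_n)$ is associated [9]. Thus any two increasing events are nonnegatively correlated, and so are any two decreasing events.

By Lemma B.3, we can let $u_n\ge1/n$ tend to zero so slowly that
$$\mathcal L(\hat F_n)=\bar X_n+T_n+m_n'+o_{\mathbb P}(1/r_n),\qquad T_n:=\int_{(0,u_n)\cup(1-u_n,1)}\hat F_n^\leftarrow dK,\tag{B.3}$$
with constants $m_n'$. Both $\bar X_n$ and $T_n$ are nondecreasing functions of the sample.

Assume (ii). Then $(r_n\bar X_n,\ r_n(T_n+m_n'-m_n))$ is tight. Let $(Y_1,Y_2)$ be a subsequential limit. Both $Y_1$ and $Y_1+Y_2$ have the law of $c_\beta Z$, so $Y_2$ is square integrable and centered. Association passes to the limit, so $\operatorname{Cov}(Y_1,Y_2)\ge0$. Comparing variances gives $Y_2=0$. Thus, with $\varrho_n=r_n$,
$$\mathcal L(\hat F_n)-\bar X_n-m_n=o_{\mathbb P}(1/\varrho_n).\tag{B.4}$$

It remains to show that (B.4), for general $\varrho_n$, implies $\Delta_n^+=o(1/\varrho_n)$. The lower tail is symmetric.

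If the density of $K$ is bounded near 1, Lemma B.1 applies. Otherwise we replace $g$ by the function $g(\cdot\wedge u_0)$, which is concave on $[0,\infty)$. This changes (5) by a bounded factor and does not increase the increments of $g$. Let $g'$ denote the right derivative.

*Step I (the sample maximum).* Let $M_n:=\max_{1\le t\le n}X_t$. Then $T_n=g(1/n)M_n+T_n'$, where $T_n'$ is a nondecreasing function of the sample. Let $\mu_n$ be a median of $T_n'$. Association gives $\mathbb P[M_n\le x_n]\ge(1-1/n)^n\ge\frac14$, and then
$$\mathbb P[T_n\le g(1/n)x_n+\mu_n]\ge\tfrac18,\qquad\mathbb P[T_n>g(1/n)(x_n+s)+\mu_n]\ge\tfrac12\mathbb P[M_n>x_n+s].$$
By (B.3) and (B.4), $T_n$ is within $o_{\mathbb P}(1/\varrho_n)$ of a constant. Hence $g(1/n)(M_n-x_n)^+=o_{\mathbb P}(1/\varrho_n)$. By the union bound, for each fixed integer $\Lambda$ there are $s_n\ge0$ with
$$g(1/n)s_n=o(1/\varrho_n),\qquad\mathbb P[M_{\Lambda n}\le x_n+s_n]\ge\tfrac12.\tag{B.5}$$

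*Step II (planting an innovation).* We show that, for suitable constants $R_0,\Lambda_0\ge1$,
$$A_n:=\frac1n\int_{R_0}^{b_n/2}N(b_n/y)\,g'(\Lambda_0\bar F(y))\,dy=o(1/\varrho_n).\tag{B.6}$$

Write $\varepsilon_t=G^\leftarrow(1-\omega_t)$ with i.i.d. uniform variables $\omega_t$. Choose $I$ independently and uniformly from $\{1,\dots,\lfloor n/2\rfloor\}$. Replace $\omega_I$ by an independent uniform variable on $(0,1/n)$, and mark all resulting quantities with a star.

The new law of $(\omega_t)$ has density
$$\frac n{\lfloor n/2\rfloor}\,\#\{1\le t\le n/2:\omega_t<1/n\}$$
with respect to the old one. These densities are bounded in $L^2$, so (B.4) also holds for the starred sample. Further, $\varepsilon_I^*\ge b_n$, and $\varepsilon_I^*=o_{\mathbb P}(\sqrt n)$ because the variance is finite. Hence $\bar X_n^*-\bar X_n=o_{\mathbb P}(\sqrt n\,a_n)=o_{\mathbb P}(1/r_n)$, and
$$\mathcal L(\hat F_n^*)-\mathcal L(\hat F_n)=o_{\mathbb P}(1/\varrho_n).\tag{B.7}$$

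The event $E:=\{\varepsilon_I\le0\}$ has probability at least $c_0$, the constant of Lemma C.1. On $E$ no observation decreases, and $X_{I+s}^*\ge X_{I+s}+a_sb_n$.

Fix $y\in[R_0,b_n/2)$ and let $S:=\{s:a_sb_n>2y\}$. This set contains 0. By (A.1) and Lemma C.3(a), we have $cN(b_n/y)\le\#S\le Cn\bar F(y)$, and $\max S\le n/2$ for large $n$. Let $E_y$ be the event that

- $E$ occurs,
- $|X_{I+s}|\le y$ for at least half of the $s\in S$, and
- $\bar F_n(y)\le4\bar F(y)/c_0$.

If $R_0$ is large, Markov's inequality gives $\mathbb P[E_y]\ge c_0/2$. On $E_y$, at least $\#S/2$ observations are pushed across the level $y$. By concavity, with $\Lambda_0$ large,
$$g(\bar F_n^*(y))-g(\bar F_n(y))\ge\frac cn\,N(b_n/y)\,g'(\Lambda_0\bar F(y))\quad\text{on }E_y.$$
By (4), on $E$ the difference in (B.7) is therefore at least $cA_nW$, where $W\in[0,1]$ is a weighted average of the indicators $1_{E_y}$. The variable $W$ vanishes off $E$ and has mean at least $c_0/2$. So $\mathbb P[W\ge c_0/4]\ge c_0/4$, and (B.6) follows from (B.7).

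*Step III (from $g'$ to $h$).* By Lemma C.3(b), there is $C_1\ge R_0$ such that $\Lambda_0\bar F(y)\le(C_1x/y)\bar F(x)$ for $y\ge x\ge1$.

Let $1\le x\le b_n/(2C_1)$. In the identity $h(x)=\int_0^1g'(w\bar F(x))\,dw$, split at $w=2C_1x/b_n$ and substitute $w=C_1x/y$ in the upper part. Since $g'$ and $g(u)/u$ are nonincreasing,
$$h(x)\le C_1x\int_{C_1x}^{b_n/2}g'(\Lambda_0\bar F(y))\frac{dy}{y^2}+\frac{2C_1x}{b_n}\,h(b_n/2).$$
By (A.1), $\int_0^yxN(b_n/x)\,dx\le Cy^2N(b_n/y)$. So for $b_n>\lambda\ge2C_1$, Fubini's theorem gives
$$\frac1n\int_1^{b_n/\lambda}h(x)N(b_n/x)\,dx\le CA_n+\frac{CN(\lambda)}{\lambda^2}\cdot\frac1n\int_{b_n/2}^{b_n}h\,dx.\tag{B.8}$$
Here $C$ does not depend on $\lambda$, and $N(\lambda)/\lambda^2\to0$ as $\lambda\to\infty$.

*Step IV (the tail of $F$).* Put
$$\Psi(x):=\sum_{k:\,b_k>\lambda x}N(b_k/x)/k.$$
By Lemma C.3(a), $b_k>x\ge1$ implies $k\ge c/\bar F(x)$. So the terms of (3) with $x<b_k\le\lambda x$ sum to at most $CN(\lambda)\bar F(x)^{1-\theta}n^{-\theta}$.

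Apply (3) with $\gamma<\beta-\frac12$, sample size $\Lambda n$, and $x\in[x_n,x_{2n})$. If $\Lambda=\Lambda(\lambda)$ is large, then for all large $n$
$$\bar F(x)\,\mathbb P[M_{\Lambda n}\le x]\le\mathbb E|\hat F_{\Lambda n}(x)-F(x)|\le\tfrac14\bar F(x)+C\Psi(x).$$
By (B.5), it follows that $\bar F\le4C\Psi$ on $[x_n+s_n,x_{2n})$. Summing over dyadic scales gives, for large dyadic $n$,
$$d_n\le\sum_{k\ge n}g(1/k)s_k+C\int_{x_n}^\infty h\Psi\,dx.$$
Only indices with $b_k>\lambda x_n$ contribute to the integral, and these satisfy $k\ge cn$ and $b_k/2>x_n$. We apply (B.8) to each of them and use $\sum_{k:\,b_k>x}1/k\le C\bar F(x)$. The result is
$$d_n\le\sum_{k\ge n}g(1/k)s_k+C\sum_{k\ge cn}A_k+\frac{CN(\lambda)}{\lambda^2}\,d_n,$$
with $C$ independent of $\lambda$.

Choose $\lambda$ so that the last coefficient is at most $\frac12$. Since $d_n<\infty$, (B.5) and (B.6) give $d_n=o(1/\varrho_n)$. This holds first for dyadic $n$, and then for all $n$ by monotonicity. By (8), $\Delta_n'=o(1/\varrho_n)$. Finally, (B.8) and (8) give $\Delta_n''\le CA_n+C\Delta_n'$. By (7), $\Delta_n^+=o(1/\varrho_n)$. □

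## Appendix C. Distributional auxiliaries

The following lemmas use nothing from Appendices A and B except their notation. Inequality (C.1) is a one-sided form of Hoffmann-Jørgensen's inequality [12].

**Lemma C.1.** *There is $c_0>0$ such that every subsum $Y=\sum_{s\in S}a_s\eta_s$ satisfies $\mathbb P[Y\ge0]\ge c_0$ and $\mathbb P[Y\le0]\ge c_0$. Hence $\mathbb P[Y'>y]\le\mathbb P[Y>y]/c_0$ whenever $Y'$ is a subsum of $Y$. Moreover, for $z\ge0$, $\delta>0$ and integers $j\ge0$,*
$$\mathbb P\Big[Y>z+2j\delta,\ \sup_{s\in S}a_s\eta_s\le\delta\Big]\le\frac1{c_0}\Big(\frac{\operatorname{Var}Y}{\delta^2}\Big)^j\,\mathbb P[Y>z].\tag{C.1}$$

**Proof.** The Marcinkiewicz–Zygmund and Jensen inequalities give
$$\mathbb E|Y|\ge c\,\mathbb E\Big(\sum_{s\in S}a_s^2\eta_s^2\Big)^{1/2}\ge c\,\mathbb E|\eta_0|\Big(\sum_{s\in S}a_s^2\Big)^{1/2}.$$
Since $\mathbb EY^+=\mathbb EY^-=\frac12\mathbb E|Y|$, the first claim follows from the Cauchy–Schwarz inequality. The second follows by independence.

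Let $E_z$ be the event that the partial sums of $Y$ exceed $z$, and that all terms up to the first passage are at most $\delta$. At that passage the partial sum is at most $z+\delta$. Kolmogorov's inequality, applied to the remaining terms, gives $\mathbb P[E_{z+2\delta}]\le\mathbb P[E_z]\operatorname{Var}Y/\delta^2$. The first claim, applied to the same terms, gives $\mathbb P[Y>z]\ge c_0\mathbb P[E_z]$. Iteration proves (C.1). □

**Lemma C.2.** *Let $\beta<\beta'<1$, and put $U_\infty:=X$ and $a_\infty:=0$.*

(a) *$F$ has a bounded positive density with bounded derivatives of all orders, and $\sup_y|\mathbb P[U_m\le y]-F(y)|\le Cr_m^{-2}$.*

(b) *For $1\le m\le\infty$, $v>0$ and $\tau:=\mathbb P[U_m>y]>0$,*
$$\mathbb P[y<U_m\le y+v]\le C(v+a_m)\,\tau\log^{\beta'}(e/\tau).$$

(c) *Fix $D>0$ and $\gamma\in(0,1)$. Then $\bar F(x-D)\le C\bar F(x)^{1-\gamma}$. For all large $m$, $\mathbb P[U_m>y]\ge m^{-2}$ implies $\mathbb P[U_m>y+D]\ge m^{-3}$.*

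**Proof.** Let $\varphi$ be the characteristic function of $\eta_0$. Choose $t_0$ with $|\varphi(t)|\le e^{-ct^2}$ for $|t|\le2t_0$. For large $|u|$, let $j$ be the first index with $a_j|u|\le t_0$. By regular variation, $j\ge|u|^{1/\beta'}$, and $a_s|u|\in[t_0/4,2t_0]$ for $j\le s<2j$. Also $2j\le m$ if $|u|\le c/a_m$ with $c$ small.

Split $U_m=R_1+\dots+R_L$ according to the residue of $s$ modulo $L$. Each residue class contains at least $j/L-1$ indices from $[j,2j)$. Therefore, uniformly in $m$, $L$ and $i$,
$$|\mathbb Ee^{\mathrm iuR_i}|\le C\exp(-c|u|^{1/\beta'}/L)\qquad(|u|\le c/a_m).$$

(a) The case $L=1$, $m=\infty$ gives smoothness. Esseen's smoothing inequality [20] bounds the Kolmogorov distance by
$$C\int_{|u|\le c/a_m}|\mathbb Ee^{\mathrm iuU_m}|\,\frac{|1-\mathbb Ee^{\mathrm iuV_m}|}{|u|}\,du+Ca_m\le Cr_m^{-2}.$$

For positivity take $L=2$ and $m=\infty$. Then $R_1$ has a continuous density. The coefficients of $R_2$ tend to zero and are not summable, and the support of $G$ contains a positive and a negative point. Choosing greedily between these two points produces partial sums converging to any prescribed number. Since the remainders tend to zero in probability, $R_2$ has full support. Hence $f>0$.

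(b) Let $Q$ be the supremum, over $i$ and over intervals of length $v$, of the probability that $R_i$ lies in the interval. Esseen's concentration inequality [20] bounds each such probability by $C(v+1/T)\int_{-T}^T|\mathbb Ee^{\mathrm iuR_i}|\,du$, for any $T>0$. Hence $Q\le C(v+a_m)L^{\beta'}$.

Let $E:=\{y<U_m\le y+v\}$. Conditioning on $U_m-R_i$ and using Lemma C.1, we get
$$\mathbb P[E,R_i\le0]\le Q\,\mathbb P[U_m-R_i>y]\le Q\tau/c_0.$$
Let $E'$ be the event that at least $c_0(L-1)/2$ of the variables $R_2,\dots,R_L$ are nonpositive. Averaging over $i\ge2$ gives $\mathbb P[E\cap E']\le2Q\tau/c_0^2$. Conditioning on $R_2,\dots,R_L$ and using Hoeffding's inequality gives $\mathbb P[E\setminus E']\le Qe^{-c(L-1)}$. Now take $L=\lceil C\log(e/\tau)\rceil$.

(c) By (b), the function $\psi:=\log(e/\bar F)$ satisfies $\psi'\le C\psi^{\beta'}$. So
$$\psi(x)-\psi(x-D)\le CD\psi(x)^{\beta'}\le\gamma\psi(x)+C,$$
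which is the first claim.

As long as the tail of $U_m$ is at least $m^{-3}$, part (b) shows that a step of length $c/\log^{\beta'}m$ at most halves it. Only $o(\log m)$ such steps are needed to cover the distance $D$. This gives the second claim. □

**Lemma C.3.** *Let $J(x):=\sum_s\mathbb P[a_s\eta_s>x]$. For $x\ge1$ the following hold.*

(a) *$\bar F(x)\ge cJ(x)$. In particular, $\bar F(x)\ge cN(b_n/x)/n$ if $x<b_n$.*

(b) *$\bar F(\lambda x)\le C_\nu\lambda^{-\nu}\bar F(x)$ for $\lambda\ge1$ and $\nu<1/\beta$.*

(c) *$\bar F(x)\le J(x/(2j))+C_jx^{-2j}$ for every integer $j\ge1$.*

**Proof.** (a) Let $S$ count the $s$ with $a_s\eta_s>x$ and $X-a_s\eta_s\ge0$. Then $\mathbb ES\ge c_0J(x)$ and $\mathbb ES^2\le J(x)+J(x)^2$, while $J(x)\le\operatorname{Var}X$. Thus
$$\bar F(x)\ge\mathbb P[S>0]\ge(\mathbb ES)^2/\mathbb ES^2\ge cJ(x).$$
If $x<b_n$, then $N(b_n/x)\ge2$ and $J(x)\ge(N(b_n/x)-1)/n$.

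(b) We have $J(x)=\mathbb E[N(\eta_0/x)-1]$. Potter's bound gives $N(y/\lambda)-1\le C\lambda^{-\nu}(N(y)-1)$, so $J(\lambda x)\le C\lambda^{-\nu}J(x)$. By (C.1) with $z=\delta=\lambda x$ and $j=1$, and by (a),
$$\bar F(3\lambda x)\le J(\lambda x)+C\lambda^{-2}\bar F(x)\le C\lambda^{-\nu}\bar F(x).$$

(c) Apply (C.1) with $z=0$ and $\delta=x/(2j)$. □

The first part of the last lemma is a dyadic martingale bound of a familiar type; compare [19].

**Lemma C.4.** *Let $\xi_0\in L^p$ be $\mathcal G_0$-measurable, with time shifts $\xi_t$, and let $\psi_m:=\|\mathbb E[\xi_0|\mathcal G_m]-\mathbb E\xi_0\|_p$. Then*
$$\Big\|\frac1n\sum_{t=1}^n\xi_t-\mathbb E\xi_0\Big\|_p\le Cn^{-\theta}\Big(\psi_0+\sum_{m\le n}m^\theta\psi_m\Big).\tag{C.2}$$
*In particular,*
$$\sup_x\|\hat F_n(x)-F(x)+f(x)\bar X_n\|_p\le Cn^{-\theta}.\tag{C.3}$$

**Proof.** Write $\mathbb E_t$ for conditional expectation given $(\varepsilon_s)_{s\le t}$. Let $n'$ be the largest power of two not exceeding $n$. Then
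$$\xi_t-\mathbb E\xi_0=(\xi_t-\mathbb E_{t-1}\xi_t)+\sum_{m<n'}(\mathbb E_{t-m}\xi_t-\mathbb E_{t-2m}\xi_t)+(\mathbb E_{t-n'}\xi_t-\mathbb E\xi_0).$$
For fixed $m$, the middle terms are martingale differences along each residue class of $t$ modulo $m$, with norms at most $2\psi_m$. Martingale differences $D_i$ satisfy $\|\sum D_i\|_p^p\le2\sum\|D_i\|_p^p$ by [23]. So the sum of these terms over $t\le n$ has norm at most $Cm(n/m)^{1/p}\psi_m$. The first terms are treated in the same way, and the last terms contribute at most $n\psi_{n'}$. This proves (C.2).

Now take $\xi_0=1_{\{X\le x\}}+f(x)X$. Lemma C.2(a) and Taylor's formula give
$$|\mathbb E[\xi_0|\mathcal G_m]-\mathbb E\xi_0|\le Cr_m^{-2}+C\min\{V_m^2,|V_m|\}.$$
Since $\min\{v^2,|v|\}^p\le v^2$, we get $\psi_m\le Cr_m^{-2/p}$. The series $\sum_mm^\theta r_m^{-2/p}$ converges because $p<2\beta$. □

## References

[1] J. Beran, M estimators of location for Gaussian and related processes with slowly decaying serial correlations, Journal of the American Statistical Association 86 (1991) 704–708.

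[2] E. Beutner, W.B. Wu, H. Zähle, Asymptotics for statistical functionals of long-memory sequences, Stochastic Processes and their Applications 122 (2012) 910–929.

[3] E. Beutner, H. Zähle, A modified functional delta method and its application to the estimation of risk functionals, Journal of Multivariate Analysis 101 (2010) 2452–2463.

[4] E. Beutner, H. Zähle, Continuous mapping approach to the asymptotics of U- and V-statistics, Bernoulli 20 (2014) 846–877.

[5] N.H. Bingham, C.M. Goldie, J.L. Teugels, Regular Variation, Cambridge University Press, 1987.

[6] J. Buchsteiner, Weak convergence of the sequential empirical process of some long-range dependent sequences with respect to a weighted norm, arXiv:1312.5894.

[7] R. Davis, S. Resnick, Limit theory for moving averages of random variables with regularly varying tail probabilities, Annals of Probability 13 (1985) 179–195.

[8] H. Dehling, M.S. Taqqu, The empirical process of some long-range dependent sequences with an application to U-statistics, Annals of Statistics 17 (1989) 1767–1783.

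[9] J.D. Esary, F. Proschan, D.W. Walkup, Association of random variables, with applications, Annals of Mathematical Statistics 38 (1967) 1466–1474.

[10] J.K. Ghosh, A new proof of the Bahadur representation of quantiles and an application, Annals of Mathematical Statistics 42 (1971) 1957–1961.

[11] H.-C. Ho, T. Hsing, On the asymptotic expansion of the empirical process of long-memory moving averages, Annals of Statistics 24 (1996) 992–1024.

[12] J. Hoffmann-Jørgensen, Sums of independent Banach space valued random variables, Studia Mathematica 52 (1974) 159–186.

[13] I.A. Ibragimov, Yu.V. Linnik, Independent and Stationary Sequences of Random Variables, Wolters-Noordhoff, 1971.

[14] M. Kaina, L. Rüschendorf, On convex risk measures on $L^p$-spaces, Mathematical Methods of Operations Research 69 (2009) 475–495.

[15] V. Krätschmer, A. Schied, H. Zähle, Quasi-Hadamard differentiability of general risk functionals and its application, Statistics & Risk Modeling 32 (2015) 25–47.

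[16] R. Kulik, Sums of extreme values of subordinated long-range dependent sequences: moving averages with finite variance, Electronic Journal of Probability 13 (2008) 961–979.

[17] S. Kusuoka, On law invariant coherent risk measures, Advances in Mathematical Economics 3 (2001) 83–95.

[18] D.M. Mason, G.R. Shorack, Necessary and sufficient conditions for asymptotic normality of L-statistics, Annals of Probability 20 (1992) 1779–1804.

[19] M. Peligrad, S. Utev, W.B. Wu, A maximal $L_p$-inequality for stationary sequences and its applications, Proceedings of the American Mathematical Society 135 (2007) 541–550.

[20] V.V. Petrov, Limit Theorems of Probability Theory, Oxford University Press, 1995.

[21] I. Scheffel, M. Oesting, G. Stupfler, Central limit theory for Peaks-over-Threshold partial sums of long memory linear time series, arXiv:2506.20789.

[22] D. Surgailis, Stable limits of sums of bounded functions of long-memory moving averages with finite variance, Bernoulli 10 (2004) 327–355.

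[23] B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, Annals of Mathematical Statistics 36 (1965) 299–303.

[24] W.B. Wu, Empirical processes of long-memory sequences, Bernoulli 9 (2003) 809–831.

[25] W.B. Wu, On the Bahadur representation of sample quantiles for dependent sequences, Annals of Statistics 33 (2005) 1934–1963.
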